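# Eight Samples per Environment Are Necessary and Sufficient for Causal Discovery with Arbitrary Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Given many small datasets over the same variables, each from its own environment, we ask how large each dataset must be for the shared causal network to be identifiable. Every environment may have its own causal functions, its own noise distributions and its own unknown interventions, and these may vary together in any way. For additive noise models we determine the answer exactly. Under two mild regularity conditions, eight samples per environment identify the network whenever unlimited data per environment would, for any number of continuous or discrete variables. Seven samples do not, even for two variables. For smooth positive densities we show that six samples suffice for additive noise, eight for location-scale noise, and twelve for a class containing the post-nonlinear models. We also give an algorithm that, under a margin condition, recovers sparse networks from a number of environments logarithmic in the number of variables.

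## 1 Introduction

We study causal discovery from a large number of small datasets. Each dataset comes from its own environment. The environments share a causal network, but need not share any function or any noise distribution, and each may be subject to unknown interventions. We want to recover the network although no dataset is large enough to fit a model.

Mian, Kamp, and Vreeken (2023) motivate discovery over multiple environments with a rare disease, for which no hospital has enough patients. Recruiting more hospitals raises the number $d$ of datasets and leaves their size $n$ unchanged. Yet their guarantees, like most in this area, take $n\to\infty$, a limit in which each hospital could analyse its own data. When $n$ stays fixed, each new hospital brings finitely many observations and infinitely many unknowns. Pooling does not help, since a mixture of additive noise models is in general not such a model.

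The existing guarantees for fixed $n$ require the mechanisms to vary independently of each other across environments (Guo et al. 2023). This fails when, say, a hospital's specialization affects both who is admitted and how they are treated. Without independence, the environment acts as an unrestricted hidden confounder of all variables.

Our approach never estimates a local model. We measure how far an environment is from additive noise by a quantity that is non-negative and is a polynomial of degree eight in its density. Because it is a polynomial, its average over environments can be estimated from eight samples of each. Because it is non-negative, that average vanishes only if almost every environment fits. We make the following contributions.

1. We prove that eight samples per environment determine the same set of admissible networks as unlimited data. We assume no Gaussianity, faithfulness or independence of mechanisms, and the causal functions need not even be continuous.
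2. We prove that eight is optimal, by constructing two populations with opposite causal directions that seven samples cannot tell apart.
3. For smooth positive densities, we extend the guarantee to location-scale and post-nonlinear noise.
4. We give an algorithm with a finite-sample guarantee. We also show that the intervened variables are identifiable, whereas no fixed $n$ reveals whether an edge is ever switched off.

## 2 Related Work

For a single large dataset, the network is known to be identifiable under linear non-Gaussian models (Shimizu et al. 2006) and, outside exceptional cases, under non-linear additive noise (Hoyer et al. 2009; Peters et al. 2014), discrete additive noise (Peters, Janzing, and Schölkopf 2011), location-scale noise (Immer et al. 2023) and post-nonlinear noise (Zhang and Hyvärinen 2009). Results for multiple environments exploit invariances or interventions (Peters, Bühlmann, and Meinshausen 2016; Mooij, Magliacane, and Claassen 2020; Mian, Kamp, and Vreeken 2023; Xu et al. 2026), and recent work needs as few as three environments (Montagna 2025; Montagna and Locatello 2026). These identifiability results presuppose the distribution of each environment. The closest work to ours is that of Guo et al. (2023), extended by Reizinger et al. (2025). It needs only two samples per environment, but relies on independently drawn mechanisms and on faithfulness.

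Our setting is an incidental parameter problem (Neyman and Scott 1948). Short-panel econometrics studies such problems for a known causal direction (Arellano and Bonhomme 2012; Graham and Powell 2012), and conditioning on tied covariates appears in Evdokimov (2010). Vandermeulen and Scott (2019) show that identifying a mixture of $k$ distributions requires groups of size $2k-1$, so no fixed $n$ identifies the population of environments itself.

We borrow several tools. Arguments through squared polynomials, and through matching moments along a line, are familiar from that work on mixtures. Canonne et al. (2018) estimate a squared conditional dependence from four samples in a bin. Recovering a distribution up to translation from third-order correlations, and the obstacle posed by spectral gaps, go back to Yellott and Iverson (1992) and Jaming and Kolountzakis (2003). Noise models have been described through derivatives of conditional quantiles by Xi et al. (2025) and Chen, Sun, and Du (2025).

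## 3 Preliminaries

**Setup and Notation** Each of the variables $X_1,\dots,X_m$ takes values in $\mathbb R$ or in $\mathbb Z$. Densities and integrals refer to Lebesgue or counting measure accordingly. An *environment* is a joint density $p$. We write $p_S$ for the marginal density of $X_S$, with $p_\emptyset=1$. For a directed acyclic graph (DAG) $G$, we write $\mathrm{pa}_j$ for the parents of $j$ and $\mathrm{nd}_j$ for its other non-descendants.

**Additive Noise Models** An environment is an *additive noise model* (ANM) on $G$ if

$$X_j=f_j(X_{\mathrm{pa}_j})+N_j,\qquad j=1,\dots,m, \tag{1}$$

with measurable $f_j$ and independent $N_j$. This holds if and only if, for every $j$,

* **(M)** $X_j$ is independent of $X_{\mathrm{nd}_j}$ given $X_{\mathrm{pa}_j}$, and
* **(T)** almost all conditional laws of $X_j$ given $X_{\mathrm{pa}_j}$ are translates of one law.

Necessity is immediate. For sufficiency, let $f_j$ be the smallest conditional median. Then $X_j-f_j(X_{\mathrm{pa}_j})$ is independent of the non-descendants of $j$, and hence of all earlier noise terms in a topological order.

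**Many Small Datasets** A *population* $\Pi$ is a probability distribution over environments. A dataset consists of $n$ independent samples from one draw $p\sim\Pi$, so it has law

$$M_n(\Pi)=\mathbb E_{p\sim\Pi}\,[\,p^{\otimes n}\,].$$

As $d\to\infty$ we learn $M_n(\Pi)$ and nothing more. If $n$ also grows, we learn $\Pi$. The question is which causal conclusions survive when $n$ does not grow.

## 4 Causal Discovery from Few Samples per Environment

Let $\mathcal G(\Pi)$ be the set of DAGs on which almost every environment of $\Pi$ is an ANM. These are the networks that remain admissible given unlimited data from every environment.

**Problem Statement 1** *Find the smallest $n$ for which $M_n(\Pi)$ determines (a) the set $\mathcal G(\Pi)$. Decide whether a fixed $n$ also determines (b) which variables are intervened upon, and (c) which local networks occur.*

We first state the model and assumptions, then define a score, and then give our guarantees.

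### 4.1 Causal Model and Assumptions

The population has a global network $G^*$, and almost every environment satisfies Eq. (1) on $G^*$ with its own functions and noise laws. A function may ignore some or all of its arguments. This covers hard and inhibiting interventions, as well as interventions that add edges, provided the union of the local networks is acyclic.

Unlimited data identifies $G^*$ when every DAG in $\mathcal G(\Pi)$ contains it. For this it is enough that each edge is identifiable in a positive fraction of the environments, which is what the single-dataset results of Sec. 2 provide. Different edges may be identifiable in different environments.

**Assumptions for Arbitrary Additive Noise** Our main result uses two conditions.

* **A1.** For every $S$, we have $\mathbb E_{p\sim\Pi}\|p_S\|_4^8<\infty$.
* **A2.** In almost every environment, the characteristic function of each $X_j$ vanishes on no interval.

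A1 is automatic for integer-valued variables, and holds whenever the marginal densities are uniformly bounded. A2 holds, for example, if $X_j$ has a finite exponential moment or is infinitely divisible. Sec. 6 shows that A2 cannot be dropped.

**Assumptions for Non-Additive Noise** To go beyond Eq. (1), we replace A1 and A2 by smoothness.

* **A3.** All variables are real-valued. For all $S$ and $j\notin S$, the functions $p_S(x)$, $p_{S\cup j}(x,y)$ and $U(x,y)=\int_{-\infty}^y p_{S\cup j}(x,z)\,dz$, obtained by integrating $p$ pointwise, are positive and continuously differentiable. They and their first derivatives are bounded uniformly over environments.

A *location-scale model* has $X_j=f_j(X_{\mathrm{pa}_j})+\sigma_j(X_{\mathrm{pa}_j})N_j$ with $\sigma_j>0$. A *flow model* has $X_j=\Phi_j(f_j(X_{\mathrm{pa}_j}),N_j)$. Here $f_j$ is continuously differentiable, and the maps $\Phi_j(t,\cdot)$ form a one-parameter group of increasing bijections of $\mathbb R$, with $\partial_t\Phi_j=w_j(\Phi_j)$ for a continuous $w_j$. If $w_j$ has no zeros, this is the post-nonlinear model $X_j=g_j(f_j(X_{\mathrm{pa}_j})+\tilde N_j)$. Allowing zeros also admits multiplicative noise. Every ingredient may depend on the environment.

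### 4.2 Scoring the Causal Model

**Defects** Fix an environment with marginals in $L^4$, a variable $j$, and disjoint sets $S,R$ not containing $j$. Define

$$g_{s,r}(x)=p_S(x)\,\mathbb E\big[e^{isX_j+i\langle r,X_R\rangle}\mid X_S=x\big],\qquad g_s=g_{s,0}.$$

With norms in $L^2(dx)$ and independent standard Gaussian frequencies $s,t,r$, let

$$\mathrm{add}(j\mid S)=\mathbb E_{s,t}\Big[\|g_sg_t\|^2\,\|g_{s+t}g_0\|^2-\big|\langle g_sg_t,\;g_{s+t}g_0\rangle\big|^2\Big],$$

$$\mathrm{dep}(j,R\mid S)=\mathbb E_{s,r}\,\|g_{s,r}\,g_{0,0}-g_{s,0}\,g_{0,r}\|^2 .$$

Both *defects* are non-negative, the first by the Cauchy–Schwarz inequality. The score of a DAG is

$$L(G)=\mathbb E_{p\sim\Pi}\sum_{j=1}^m\Big[\mathrm{add}(j\mid \mathrm{pa}_j)+\mathrm{dep}(j,\mathrm{nd}_j\mid \mathrm{pa}_j)\Big].$$

**Estimators** Partition the range of $X_S$ into cells, using intervals of length $\delta\le1$ in real coordinates and single points in integer coordinates. Let $V$ be the volume of a cell. Given samples $X^1,\dots,X^8$ from one environment, let $I$ indicate that $X^1_S,\dots,X^4_S$ share a cell, and let $I'$ indicate the same for $X^5_S,\dots,X^8_S$. Write $Y_{ab}=X_j^a-X_j^b$, $Z_{ab}=X_R^a-X_R^b$ and $\kappa(z)=e^{-\|z\|^2/2}$. We set

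$$\widehat{\mathrm{add}}=\frac{II'}{V^6}\Big[\kappa(Y_{13}+Y_{57},\,Y_{24}+Y_{57})-\kappa(Y_{13}-Y_{57},\,Y_{23}-Y_{67})\Big], \tag{2}$$

$$\widehat{\mathrm{dep}}=\frac{I}{V^3}\,\kappa(Y_{13})\Big[\kappa(Z_{13})-\kappa(Z_{14})-\kappa(Z_{23})+\kappa(Z_{24})\Big]. \tag{3}$$

### 4.3 Asymptotic Guarantees

All proofs are in Appendix A. We start by showing that the defects detect (M) and (T), and that Eqs. (2) and (3) estimate them.

**Lemma 1** *We have $\mathrm{dep}(j,R\mid S)=0$ if and only if $X_j$ and $X_R$ are independent given $X_S$. If almost all conditional laws of $X_j$ given $X_S$ are translates of one law, then $\mathrm{add}(j\mid S)=0$. The converse holds if the characteristic function of $X_j$ vanishes on no interval.*

**Lemma 2** *In a fixed environment, the expectations of $\widehat{\mathrm{add}}$ and $\widehat{\mathrm{dep}}$ converge to $\mathrm{add}$ and $\mathrm{dep}$ as $\delta\to0$. Their absolute values are at most $2\|p_S\|_4^8$ and $4\|p_S\|_4^4$, respectively.*

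The next two theorems are our main result.

**Theorem 3 (Eight samples suffice)** *Under A1 and A2, the score $L(G)$ is determined by $M_8(\Pi)$, and $L(G)=0$ if and only if $G\in\mathcal G(\Pi)$. Hence any two populations satisfying A1 and A2 obey*

$$M_8(\Pi)=M_8(\Pi')\;\Longrightarrow\;\mathcal G(\Pi)=\mathcal G(\Pi').$$

*In particular, eight samples per environment identify $G^*$ whenever unlimited data does.*

**Theorem 4 (Seven samples do not)** *There are finitely supported populations $\Pi,\Pi'$ over $(X,Y)$ that satisfy A1, A2 and $M_7(\Pi)=M_7(\Pi')$, such that every environment of $\Pi$ is an ANM only on $X\to Y$, and every environment of $\Pi'$ is an ANM only on $Y\to X$. The variables can be integer-valued, or real-valued with smooth densities and smooth causal functions.*

For part (b), call $X_j$ an *intervention target* if no single conditional law of $X_j$ given its parents in $G^*$ is valid in almost every environment.

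**Proposition 5** *Under A1, the intervention targets are determined by $G^*$ and $M_2(\Pi)$.*

The same principle applies to non-additive noise.

**Theorem 6** *Among populations satisfying A3, the set of DAGs on which almost every environment follows a given model class is determined by $M_6$ for additive noise models, by $M_8$ for location-scale models, and by $M_{12}$ for flow models.*

**Proof sketch** Under additive noise, $g_sg_t$ and $g_{s+t}g_0$ are both multiples of $p_S^2e^{i(s+t)f_j}$, so Cauchy–Schwarz is tight. Conversely, tightness makes the ratio of two conditional characteristic functions multiplicative, and such a ratio describes a translation. An inner product costs four samples, so a product of two costs eight. This gives Thm. 3.

For Thm. 4 we find a line of pairs of measures on which the two members are translates, up to scale, at exactly four points. Seven samples see only polynomials of degree seven along this line. A non-negative polynomial that singles out four interior points needs four double roots, and so degree eight. We can therefore move all mass off the four points without changing anything observable.

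For Thm. 6 we describe the three classes by polynomial identities of degree three, four and six, and square them.

## 5 Algorithm

We now turn the score into an algorithm for sparse networks. It removes one sink at a time, as RESIT does (Peters et al. 2014), but fits no regressions. In this section the environments $p^1,\dots,p^d$ are arbitrary fixed ANMs on $G^*$, and each contributes eight independent samples.

```
Algorithm 1: Octet
Input:  d datasets of size 8, set size b, margin γ, cell width δ
Output: parent sets of a DAG

average Eqs. (2) and (3) over the datasets, for all j and |S|, |R| ≤ b
A ← {1, ..., m}
while A is not empty do
    accept (j, S), where j ∈ A, S ⊆ A \ {j} and |S| ≤ b, if the
        estimates of add(j | S) and of dep(j, R | S), for all
        R ⊆ A \ (S ∪ {j}) with |R| ≤ b, are below γ/2
    choose an accepted pair with smallest |S|; fail if there is none
    pa_j ← S;  A ← A \ {j}
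return pa_1, ..., pa_m
```

**Conditions** Let $A$ be ancestral in $G^*$, that is, closed under taking parents. A pair $(j,S)$ is *correct* for $A$ if $j$ has no child in $A$ and $S\supseteq\mathrm{pa}_j$. We assume in-degree at most $b$, and constants $\gamma\in(0,1]$ and $B\ge1$ as follows.

* **Margin.** For every ancestral $A$ and every incorrect pair with $|S|\le b$, one of the defects that the algorithm checks has average at least $\gamma$ over the $d$ environments.
* **Smoothness.** In every environment, for disjoint $S,T$ with $|S|\le b$ and $|T|\le b+1$, we have $p_S\le B$. Moreover, $\int|p_{S\cup T}(x,y)-p_{S\cup T}(x',y)|\,dy\le B\|x-x'\|_\infty$ whenever $x$ and $x'$ agree in their integer coordinates.

Suppose that A2 holds and that $b$ bounds the Markov blankets of $G^*$. Then a positive margin exists unless some incorrect pair satisfies $X_j=f(X_S)+N$, with $N$ independent of $X_{A\setminus j}$, in all $d$ environments. Any method that removes sinks by testing for additive noise has to exclude such pairs.

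**Theorem 7** *Under these conditions, let $\delta=\gamma/(64B^6)$. Algorithm 1 returns $G^*$ with probability at least $1-\eta$ if*

$$d\;\ge\;144\,B^6\,\gamma^{-2}\,\delta^{-6b}\,\ln\frac{4(m+1)^{2b+1}}{\eta}.$$

*If all variables are integer-valued, we may take $B=1$ and omit the factor $\delta^{-6b}$.*

**Complexity Analysis** For fixed $b$, the statistics take time $O(d\,m^{2b+1})$ and the loop takes time $O(m^{2b+2})$. For fixed $b$, $B$, $\gamma$ and $\eta$, the total number of samples is $O(\log m)$.

## 6 Limits of Identification

We examine three ways in which one might hope to strengthen these results.

**Q1. Does positivity make seven samples enough for learning?** By Thm. 6, six samples identify smooth positive ANMs in the limit. The uniform guarantee of Thm. 7 still needs eight.

**Proposition 8** *There are constants $B,\gamma$ with the following property. For every $d$, every method that sees seven samples from each of $d$ environments errs with probability above $1/3$ on some sequence of bivariate ANMs that have smooth positive densities and meet the conditions of Thm. 7 with $b=1$.*

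**Q2. Can more samples replace A2?** No fixed number can.

**Proposition 9** *For every $n$ there are integer-valued populations with $M_n(\Pi)=M_n(\Pi')$, $\mathcal G(\Pi)=\{X\to Y\}$ and $\mathcal G(\Pi')=\{Y\to X\}$.*

**Q3. Can we tell which local networks occur?** Part (c) of our problem has a negative answer, even though the global network is identifiable.

**Proposition 10** *For every $n$ there are populations satisfying A1, A2, $M_n(\Pi)=M_n(\Pi')$ and $\mathcal G(\Pi)=\mathcal G(\Pi')=\{X\to Y\}$, such that the edge is switched off in a positive fraction of the environments of $\Pi$ and in no environment of $\Pi'$.*

## 7 Discussion and Conclusion

We showed that the identifiability of additive noise models does not depend on being able to fit them. Eight samples per environment preserve everything that unlimited data says about the shared network, and seven do not. Since mechanisms may vary together arbitrarily, the result also applies to clustered data with an unobserved cluster-level confounder of any dimension.

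The results are theoretical. Ties are rare for continuous variables, and the bound of Thm. 7 is then exponential in $b$. We have not shown that the numbers six, eight and twelve in Thm. 6 are optimal. Settling this, and finding the best trade-off between $n$ and $d$ above the threshold, are natural next steps.

## References

Arellano, M.; and Bonhomme, S. 2012. Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies*, 79(3).

Canonne, C. L.; Diakonikolas, I.; Kane, D. M.; and Stewart, A. 2018. Testing conditional independence of discrete distributions. In *STOC*.

Chen, Y.; Sun, X.; and Du, D. 2025. Causal discovery via quantile partial effect. arXiv preprint.

Evdokimov, K. 2010. Identification and estimation of a nonparametric panel data model with unobserved heterogeneity. Working paper, Princeton University.

Graham, B. S.; and Powell, J. L. 2012. Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*, 80(5).

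Guo, S.; Tóth, V.; Schölkopf, B.; and Huszár, F. 2023. Causal de Finetti: On the identification of invariant causal structure in exchangeable data. In *NeurIPS*.

Hoyer, P. O.; Janzing, D.; Mooij, J. M.; Peters, J.; and Schölkopf, B. 2009. Nonlinear causal discovery with additive noise models. In *NIPS*.

Immer, A.; Schultheiss, C.; Vogt, J. E.; Schölkopf, B.; Bühlmann, P.; and Marx, A. 2023. On the identifiability and estimation of causal location-scale noise models. In *ICML*.

Jaming, P.; and Kolountzakis, M. N. 2003. Reconstruction of functions from their triple correlations. *New York Journal of Mathematics*, 9.

Mian, O.; Kamp, M.; and Vreeken, J. 2023. Information-theoretic causal discovery and intervention detection over multiple environments. In *AAAI*.

Montagna, F. 2025. On the identifiability of causal graphs with the invariance principle. arXiv:2510.13583.

Montagna, F.; and Locatello, F. 2026. Causal learning with the invariance principle. arXiv:2605.13589.

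Mooij, J. M.; Magliacane, S.; and Claassen, T. 2020. Joint causal inference from multiple contexts. *JMLR*, 21.

Neyman, J.; and Scott, E. L. 1948. Consistent estimates based on partially consistent observations. *Econometrica*, 16(1).

Peters, J.; Bühlmann, P.; and Meinshausen, N. 2016. Causal inference by using invariant prediction: identification and confidence intervals. *J. R. Statist. Soc. B*, 78(5).

Peters, J.; Janzing, D.; and Schölkopf, B. 2011. Causal inference on discrete data using additive noise models. *IEEE TPAMI*, 33(12).

Peters, J.; Mooij, J. M.; Janzing, D.; and Schölkopf, B. 2014. Causal discovery with continuous additive noise models. *JMLR*, 15.

Reizinger, P.; Guo, S.; Huszár, F.; Schölkopf, B.; and Brendel, W. 2025. Identifiable exchangeable mechanisms for causal structure and representation learning. In *ICLR*.

Shimizu, S.; Hoyer, P. O.; Hyvärinen, A.; and Kerminen, A. 2006. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7.

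Vandermeulen, R. A.; and Scott, C. D. 2019. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47(5).

Xi, J.; Dance, H.; Orbanz, P.; and Bloem-Reddy, B. 2025. Distinguishing cause from effect with causal velocity models. In *ICML*.

Xu, T.; Taeb, A.; Küçükyavuz, S.; and Shojaie, A. 2026. Mixed-integer programming for causal discovery with unknown hard-intervention targets. arXiv:2611.01267.

Yellott, J. I.; and Iverson, G. J. 1992. Uniqueness properties of higher-order autocorrelation functions. *J. Opt. Soc. Am. A*, 9(3).

Zhang, K.; and Hyvärinen, A. 2009. On the identifiability of the post-nonlinear causal model. In *UAI*.

## A Proofs

### Lemma 1

**Proof:** Let $\psi_x(s,r)$ be the characteristic function of $(X_j,X_R)$ given $X_S=x$. The integrand of $\mathrm{dep}$ is

$$p_S(x)^4\,|\psi_x(s,r)-\psi_x(s,0)\psi_x(0,r)|^2 .$$

By Fubini's theorem and continuity in $(s,r)$, the defect vanishes exactly when $\psi_x$ factorizes for $p_S$-almost every $x$. This is conditional independence.

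Now write $\psi_x(s)=\psi_x(s,0)$. If $\psi_x(s)=e^{isf(x)}\psi(s)$, then $g_sg_t$ and $g_{s+t}g_0$ are both scalar multiples of $p_S^2e^{i(s+t)f}$. Hence $\mathrm{add}=0$.

Conversely, suppose $\mathrm{add}=0$. We use Lagrange's identity

$$\|a\|^2\|b\|^2-|\langle a,b\rangle|^2=\tfrac12\iint|a(x)b(x')-a(x')b(x)|^2\,dx\,dx'.$$

Together with Fubini's theorem and continuity, it shows that for $p_S\otimes p_S$-almost every $(x,x')$,

$$\psi_x(s)\,\psi_x(t)\,\psi_{x'}(s+t)=\psi_{x'}(s)\,\psi_{x'}(t)\,\psi_x(s+t)\qquad\text{for all }s,t. \tag{4}$$

Fix an $x$ for which Eq. (4) holds for almost every $x'$. Taking $t=-s$ gives $|\psi_{x'}|=|\psi_x|$. Every zero of $\psi_x$ is therefore a zero of the marginal characteristic function of $X_j$. By assumption, the open set $D=\{s:\psi_x(s)\neq0\}$ is then dense.

Fix such an $x'$, and let $\rho=\psi_{x'}/\psi_x$ on $D$. This function is continuous and has modulus one. By Eq. (4), $\rho(s+t)=\rho(s)\rho(t)$ whenever $s,t,s+t\in D$. Choose $\varepsilon>0$ with $[-\varepsilon,\varepsilon]\subset D$. On this interval, the continuous argument of $\rho$ that vanishes at $0$ is additive. So $\rho(s)=e^{i\tau s}$ there, for some real $\tau$.

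It follows that $\rho(s)e^{-i\tau s}$ takes the same value at any two points of $D$ within distance $\varepsilon$. Since $D$ is dense, any two of its points are joined by a finite chain of such steps. Thus $\psi_{x'}(s)=e^{i\tau s}\psi_x(s)$ on $D$, and by continuity everywhere. The law at $x'$ is a translate of the law at $x$. □

### Lemma 2

**Proof:** Let $X^1,\dots,X^4$ be independent, with densities $p^{(1)},\dots,p^{(4)}$ whose $S$-marginals lie in $L^4$. For measurable $h_l$ with $|h_l|\le1$, put

$$u_l(x)=p^{(l)}_S(x)\,\mathbb E[h_l(X^l)\mid X_S^l=x].$$

Let $\bar u_l$ be the function that averages $u_l$ over each cell. Summing over cells $C$ gives

$$\mathbb E\Big[V^{-3}I\prod_{l=1}^4h_l(X^l)\Big]=V^{-3}\sum_C\prod_{l=1}^4\int_Cu_l=\int\prod_{l=1}^4\bar u_l . \tag{5}$$

Cell averaging is a contraction on $L^4$. As $\delta\to0$ it converges to the identity on continuous compactly supported functions, and hence on all of $L^4$. By Hölder's inequality, Eq. (5) is bounded in absolute value by $\prod_l\|p^{(l)}_S\|_4$ and converges to $\int\prod_lu_l$. We call this limit a *tie integral*.

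Let $T(s_1,\dots,s_4)$ be the statistic in Eq. (5) for $h_l=e^{is_lX_j}$, and let $T'$ be the same statistic on samples 5 to 8. Integrating over the Gaussian frequencies shows that

$$\widehat{\mathrm{add}}=\mathbb E_{s,t}\big[T(s,t,-s,-t)\,T'(s+t,0,-s-t,0)-T(s,t,-s-t,0)\,T'(-s,-t,s+t,0)\big].$$

Note that $g_{-s}$ is the complex conjugate of $g_s$. The expectations of the four factors therefore converge to $\|g_sg_t\|^2$, to $\|g_{s+t}g_0\|^2$, to $\langle g_sg_t,g_{s+t}g_0\rangle$ and to its conjugate. Since $T$ and $T'$ are independent, dominated convergence over $(s,t)$ gives both claims for $\widehat{\mathrm{add}}$.

Likewise,

$$\widehat{\mathrm{dep}}=V^{-3}I\;\mathbb E_{s,r}\Big[e^{isY_{13}}\big(e^{i\langle r,X_R^1\rangle}-e^{i\langle r,X_R^2\rangle}\big)\big(e^{-i\langle r,X_R^3\rangle}-e^{-i\langle r,X_R^4\rangle}\big)\Big].$$

This is a signed sum of four statistics of the form (5). Their tie integrals are the four terms in the expansion of $\|g_{s,r}g_{0,0}-g_{s,0}g_{0,r}\|^2$. □

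### Theorem 3

**Proof:** Let $\hat L_\delta(G)$ be the sum over $j$ of Eqs. (2) and (3), with $S=\mathrm{pa}_j$ and $R=\mathrm{nd}_j$. It is a bounded function of eight samples. By Lemma 2, A1 and dominated convergence,

$$L(G)=\lim_{\delta\to0}\int\hat L_\delta(G)\;dM_8(\Pi).$$

So $M_8(\Pi)$ determines $L(G)$. All defects are non-negative, so $L(G)=0$ if and only if they all vanish in almost every environment. By Lemma 1 and A2, this holds if and only if almost every environment satisfies (M) and (T) for every $j$. That is the condition $G\in\mathcal G(\Pi)$. □

### Theorem 4

Call a pair $\alpha=(\alpha_0,\alpha_1)$ of non-zero finite measures on $\mathbb Z$ *aligned* if $\alpha_1$ is a positive multiple of a translate of $\alpha_0$. We first reduce the problem to such pairs.

**Lemma 11** *Let $\mu$ be a non-zero finite measure on aligned pairs and $\mu'$ a finite measure on non-aligned pairs, with the masses of all pairs bounded. Suppose that*

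$$\int\prod_{l=1}^n\alpha_{e_l}(x_l)\,d\mu(\alpha)=\int\prod_{l=1}^n\alpha_{e_l}(x_l)\,d\mu'(\alpha)\qquad\text{for all }e\in\{0,1\}^n,\ x\in\mathbb Z^n. \tag{6}$$

*Then there are populations on $\mathbb Z^2$ with $M_n(\Pi)=M_n(\Pi')$ whose environments are ANMs only on $X\to Y$ and only on $Y\to X$, respectively.*

**Proof:** For pairs $\alpha,\beta$, define an environment in which $X$ and $Y$ have equal parity:

$$p_{\alpha,\beta}(2x+e,\,2y+e)=\alpha_e(x)\,\beta_e(y)/Z(\alpha,\beta),\qquad e\in\{0,1\},$$

where $Z$ normalizes. The two variables are dependent. Given an $X$ of parity $e$, the variable $(Y-e)/2$ has law proportional to $\beta_e$. So $p_{\alpha,\beta}$ is an ANM on $X\to Y$ exactly when $\beta$ is aligned. By symmetry, it is an ANM on $Y\to X$ exactly when $\alpha$ is aligned.

Let $\Pi$ draw $(\alpha,\beta)$ proportionally to $Z^n\,d\mu'(\alpha)\,d\mu(\beta)$, and let $\Pi'$ draw it proportionally to $Z^n\,d\mu(\alpha)\,d\mu'(\beta)$. Under $\Pi$, the probability of the samples $(2x_l+e_l,\,2y_l+e_l)_{l\le n}$ is proportional to

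$$\int\prod_l\alpha_{e_l}(x_l)\,d\mu'(\alpha)\cdot\int\prod_l\beta_{e_l}(y_l)\,d\mu(\beta).$$

By Eq. (6), this is unchanged when $\mu$ and $\mu'$ are exchanged. □

**Proof of Theorem 4:**

*Step 1: a family of noise laws.* Let $\nu_-(x)=2^{x-1}$ on $x\le0$, and let $\nu_+(x)=2^{-x}$ on $x\ge1$. For $\theta\in(0,1)$ put $\nu_\theta=(1-\theta)\nu_-+\theta\nu_+$. The ratio $\nu_\theta(x+1)/\nu_\theta(x)$ equals $2$ for $x<0$, equals $\theta/(1-\theta)$ at $x=0$, and equals $1/2$ for $x>0$. Comparing these sequences shows that $\nu_\theta$ and $\nu_{\theta'}$ are translates if and only if $\theta=\theta'$ or $\{\theta,\theta'\}=\{1/3,2/3\}$.

*Step 2: four aligned points.* Set $\theta(t)=(7+t)/24$ and $\theta'(t)=(7+9/t)/24$. Let $\Omega$ be the open set of $(t,\lambda)$ with $\lambda t>0$ and $\theta(t),\theta'(t)\in(0,1)$. On $\Omega$, define the positive measures

$$\alpha_0=\nu_{\theta(t)}=\frac{(17-t)\nu_-+(7+t)\nu_+}{24},\qquad \alpha_1=\lambda t\,\nu_{\theta'(t)}=\lambda\,\frac{(17t-9)\nu_-+(7t+9)\nu_+}{24}.$$

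By Step 1, this pair is aligned exactly when $t\in\{t_1,t_2,t_3,t_4\}=\{-3,1,3,9\}$.

Each value $\alpha_e(x)$ has degree at most one in $t$ and at most one in $\lambda$. Let $\mathcal P$ be the 64-dimensional space of polynomials with degree at most seven in each of $t$ and $\lambda$. Then Eq. (6) holds with $n=7$ for any two measures on $\Omega$ that give the same integral to every element of $\mathcal P$.

*Step 3: moving off the aligned points.* For $i\le4$ and $k\le8$, let $\lambda_{ik}=k\cdot\mathrm{sign}(t_i)$. Let $\mu$ put unit mass on each of the 32 points $(t_i,\lambda_{ik})\in\Omega$. Consider the map from $\mathbb R^{64}$ to the dual of $\mathcal P$ that sends weights $w_{ik}$ and positions $\tau_{ik}$ to the functional

$$Q\mapsto\sum_{i,k}w_{ik}\,Q(\tau_{ik},\lambda_{ik}).$$

Its derivative at $w_{ik}=1$, $\tau_{ik}=t_i$ is invertible. To see this, let $Q\in\mathcal P$ be annihilated by its range, so that $Q=\partial_tQ=0$ at all 32 points. For each $i$, the polynomials $Q(t_i,\cdot)$ and $\partial_tQ(t_i,\cdot)$ have eight roots and thus vanish identically. Then $Q(\cdot,\lambda)$ has four double roots for every $\lambda$, so $Q=0$.

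The point $(2,\tfrac12)$ lies in $\Omega$. By the inverse function theorem there are smooth functions $w_{ik}(\varepsilon)$ and $\tau_{ik}(\varepsilon)$, equal to $1$ and $t_i$ at $\varepsilon=0$, such that for small $\varepsilon$,

$$\sum_{i,k}w_{ik}(\varepsilon)\,Q(\tau_{ik}(\varepsilon),\lambda_{ik})+\varepsilon\,Q(2,\tfrac12)=\int Q\,d\mu\qquad\text{for all }Q\in\mathcal P. \tag{7}$$

We check that every point moves. Fix $(i,k)$ and take

$$Q=(t-t_i)\prod_{i'\neq i}(t-t_{i'})^2\prod_{k'\neq k}(\lambda-\lambda_{ik'})\in\mathcal P .$$

This $Q$ vanishes at all 32 points, and $\partial_tQ$ vanishes at all of them except $(t_i,\lambda_{ik})$. Differentiating Eq. (7) at $\varepsilon=0$ gives

$$\tau_{ik}'(0)\,\partial_tQ(t_i,\lambda_{ik})=-Q(2,\tfrac12)\neq0 .$$

So for small $\varepsilon>0$, the left side of Eq. (7) defines a positive measure $\mu'$ on 33 points of $\Omega$, none of which is aligned. Lemma 11 now yields finitely supported populations. Their variables are integer-valued with exponential tails, so A1 and A2 hold.

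*Step 4: real-valued variables.* Add to $X$ and to $Y$ independent noise with a fixed smooth density supported in $(-1/4,1/4)$. This preserves A1, A2 and the equality of the seven-sample laws. The causal function depends only on parity. It therefore extends to a smooth periodic function that is constant within distance $1/4$ of each integer, and the causal ANM is preserved. The added noise has an analytic characteristic function, so two laws that are translates after the convolution were translates before it. Hence the reverse ANM still fails. □

### Proposition 5

**Proof:** Let $S=\mathrm{pa}_j$. Draw $p,p'$ independently from $\Pi$, with associated functions $g_s,g'_s$, and put

$$J=\mathbb E_{p,p'}\,\mathbb E_s\,\|g_sg'_0-g'_sg_0\|^2 .$$

The square expands into four tie integrals, each with two factors from $p$ and two from $p'$. By Eq. (5), A1 and dominated convergence, $J$ is determined by $M_2(\Pi)\otimes M_2(\Pi)$.

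If almost all environments share a conditional law, then $J=0$. Conversely, let $J=0$. Averaging $g_sg_0'=g'_sg_0$ over $p'$ gives $g_s\,\mathbb Eg'_0=g_0\,\mathbb Eg'_s$ for almost all $(p,x,s)$. For almost every $p$, the pooled density $\mathbb Eg'_0$ is positive almost everywhere on $\{g_0>0\}$. So the conditional law of the pooled distribution is valid in almost every environment. Thus $X_j$ is a target exactly when $J>0$. □

### Theorem 6

**Proof:**

*Step 1: an identity of degree $r$ needs $2r$ samples.* Call the value at a fixed point of a marginal density, of $U$, or of one of their first derivatives an *observable*. By A3, each observable is a limit of integrals $\int h_kp$, with each $h_k$ bounded and the integrals bounded uniformly in $k$ and $p$. For values we take local averages, and for derivatives we take difference quotients of local averages. By dominated convergence, $M_n$ determines the $\Pi$-expectation of any product of at most $n$ observables.

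Let $\Psi_z(p)$ be a polynomial of degree $r$ in observables that is continuous in their locations $z$. Then $M_{2r}$ determines $\mathbb E\,\Psi_z^2$. This expectation vanishes on a countable dense set of $z$ if and only if $\Psi\equiv0$ in almost every environment.

In each of the three classes, membership is equivalent to (M) together with the stated form of each conditional law. Indeed, the noise can be recovered from the conditional rank of $X_j$ given its parents, which by (M) is independent of the non-descendants. Condition (M) is the identity $p_{S\cup R\cup j}\,p_S=p_{S\cup R}\,p_{S\cup j}$ of degree two. It remains to describe the conditional laws for non-empty $S=\mathrm{pa}_j$.

*Step 2: the identities.* Write $\pi=p_{S\cup j}$. The conditional distribution function $F=U/p_S$ is continuously differentiable with $\partial_yF>0$. Hence so is the conditional quantile function $q(u\mid x)$, and

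$$\partial_iq(u\mid x)=v_i\big(x,q(u\mid x)\big),\qquad v_i=-\frac{\partial_iF}{\partial_yF}=\frac{W_i}{p_S\,\pi},\qquad W_i=U\,\partial_ip_S-p_S\,\partial_iU .$$

Here $W_i$ has degree two in observables. Consider three conditions.

(a) Each $v_i(x,\cdot)$ is constant. Equivalently, $W_i(x,y)\pi(x,y')=W_i(x,y')\pi(x,y)$, which has degree three.

(b) Each $v_i(x,\cdot)$ is affine. Equivalently, the $3\times3$ matrix with rows $\big(W_i(x,y_l),\ \pi(x,y_l),\ y_l\,\pi(x,y_l)\big)$ always has determinant zero, which has degree four.

(c) We have $v_i(x,y)\,v_{i'}(x',y')=v_i(x,y')\,v_{i'}(x',y)$ throughout. Equivalently, with degree six,

$$W_i(x,y)\,W_{i'}(x',y')\,\pi(x,y')\,\pi(x',y)=W_i(x,y')\,W_{i'}(x',y)\,\pi(x,y)\,\pi(x',y').$$

By Step 1, it suffices to show that these conditions characterize the three classes.

*Step 3: additive and location-scale noise.* The conditional laws are translates exactly when $q(u\mid x)-q(\tfrac12\mid x)$ does not depend on $x$. By differentiation, this is (a).

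They form a location-scale family exactly when

$$\frac{q(u\mid x)-q(\tfrac12\mid x)}{q(\tfrac34\mid x)-q(\tfrac12\mid x)}$$

does not depend on $x$. In that case $q(u\mid x)=f(x)+\sigma(x)r(u)$ with differentiable $f$ and $\sigma>0$. So $\partial_iq$ is affine in $q$, which is (b). Conversely, under (b), applying $\partial_i$ multiplies both numerator and denominator by the slope of $v_i(x,\cdot)$. The ratio then has zero gradient.

*Step 4: flows.* In a flow model, $q(u\mid x)=\Phi(f(x),q_N(u))$, where $q_N$ is the quantile function of the noise. Hence $v_i(x,y)=\partial_if(x)\,w(y)$, and (c) holds.

Conversely, assume (c). If all $v_i$ vanish, then $X_j$ is independent of $X_S$ and we take $f=0$. Otherwise choose $(i_0,x_0,y_0)$ with $v_{i_0}(x_0,y_0)\neq0$. Put $w=v_{i_0}(x_0,\cdot)$ and $c_i=v_i(\cdot,y_0)/w(y_0)$. Then $v_i(x,y)=c_i(x)w(y)$ with continuous factors, and $c_{i_0}(x_0)=1$.

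At a zero $y$ of $w$, the value $F(y\mid x)$ does not depend on $x$. So for each component $E$ of $\{w\neq0\}$, the set of levels $u$ with $q(u\mid x)\in E$ does not depend on $x$. Let $h_E$ be an antiderivative of $1/w$ on $E$. For these levels, $\nabla_xh_E(q(u\mid x))=c(x)$. Thus $c=\nabla f$ for a non-constant $f$ with $f(x_0)=0$, and

$$h_E\big(q(u\mid x)\big)=h_E\big(q(u\mid x_0)\big)+f(x).$$

As $u$ varies, both quantiles range over all of $E$. The interval $h_E(E)$ is therefore invariant under a non-zero translation, so it equals $\mathbb R$. Define $\Phi(t,y)=h_E^{-1}(h_E(y)+t)$ on each $E$, and $\Phi(t,y)=y$ at the zeros of $w$. These maps form a group of increasing bijections with $\partial_t\Phi=w(\Phi)$, and $q(u\mid x)=\Phi(f(x),q(u\mid x_0))$ for all $u$. □

### Theorem 7

**Proof:**

*Bias.* Consider a function $u_l$ that occurs in Eq. (5) for one of the statistics. By the smoothness condition, $u_l$ and $\bar u_l$ are bounded by $B$ and differ by at most $B\delta$. Both have $L^1$ norm at most one. So Eq. (5) and its tie integral are bounded by $B^3$. Replacing one factor at a time shows that they differ by at most $4B^3\delta$.

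Now $\mathrm{add}$ consists of two products of two tie integrals, and $\mathrm{dep}$ consists of four tie integrals. Each estimator therefore has bias at most $16B^6\delta=\gamma/4$. For integer-valued variables there is no bias, and $V=1$.

*Deviation.* We have $\Pr(I=1)\le(BV)^3$. Each estimator is thus bounded by $2V^{-6}$ and has second moment at most $4B^6V^{-6}$. By Bernstein's inequality, its average over the $d$ datasets deviates from its mean by $\gamma/4$ or more with probability at most

$$2\exp\!\big(-d\,\gamma^2V^6/(144B^6)\big).$$

There are at most $2(m+1)^{2b+1}$ statistics, and $V\ge\delta^b$. By a union bound, with probability at least $1-\eta$ every estimate differs from the corresponding average defect by less than $\gamma/2$.

*Recovery.* Assume this event, and let $A$ be ancestral. For a correct pair, $N_j$ is independent of $X_{A\setminus j}$ in every environment. Its defects vanish by Lemma 1, so it is accepted. Incorrect pairs are rejected by the margin condition. An accepted pair with smallest $|S|$ therefore consists of a sink $j$ of $A$ and $S=\mathrm{pa}_j$. Removing $j$ leaves an ancestral set, and induction completes the proof.

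*Existence of a margin.* We also verify the claim made before the theorem. Suppose that all checked defects of $(j,S)$ have average zero, so that they vanish in every environment. Let $K$ be the Markov blanket of $j$ within $A$. Taking $R=K\setminus S$ shows that $X_j$ is independent of $X_{K\setminus S}$ given $X_S$. By the Markov property and weak union, $X_j$ is independent of the rest of $A$ given $X_{S\cup K}$. By contraction, it is independent of the rest of $A$ given $X_S$. Lemma 1 then gives $X_j=f(X_S)+N$ with $N$ independent of $X_{A\setminus j}$. □

### Proposition 8

**Proof:** Start from the real-valued populations of Thm. 4. In each environment, keep the causal function, and mix both the density of the cause and the density of the noise with a standard Gaussian of weight $\varepsilon$. The resulting ANMs have smooth positive densities. They satisfy the smoothness condition with a constant $B$ that does not depend on $\varepsilon$.

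Each environment moves by at most $2\varepsilon$ in total variation. Since the marginals stay bounded, the functions $g_{s,r}$ converge in $L^4$ as $\varepsilon\to0$, uniformly in $(s,r)$. Hence the defects converge. At $\varepsilon=0$, Lemma 1 shows that the marginal dependence defects and the anticausal additive defect are positive in each of the finitely many environments. So one $\gamma>0$ is a margin for all small $\varepsilon$ and all sequences of environments from either population.

Draw $d$ environments from one of the two perturbed populations, and seven samples from each. By Thm. 4, the two laws of the data are within total variation $28d\varepsilon$. For $\varepsilon\le1/(100d)$, any method has success probability at most $0.64$ under one of them. The same bound then holds for some fixed sequence of environments. □

### Proposition 9

**Proof:** Let $\zeta=\pi/(n+1)^2$ and $\omega=(n+1)\zeta$. Let $\phi$ be the Fejér distribution on $\mathbb Z$, whose characteristic function on $[-\pi,\pi]$ is $\hat\phi(s)=\max(0,1-|s|/\zeta)$. Then $\phi_\vartheta(x)=\phi(x)\big(1+\cos(\omega x+\vartheta)\big)$ is a distribution with characteristic function

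$$\hat\phi_\vartheta(s)=\hat\phi(s)+\tfrac12e^{i\vartheta}\hat\phi(s+\omega)+\tfrac12e^{-i\vartheta}\hat\phi(s-\omega).$$

The functions $\hat\phi_0$ and $\hat\phi_\pi$ agree near $0$ and differ at $\omega$. Hence $\phi_0$ and $\phi_\pi$ are not translates.

Draw $\tau\sim\phi$ and form the pair $(\phi_0,\ \phi_\vartheta(\cdot-\tau))$. Let $\mu$ be its law for $\vartheta=0$, and $\mu'$ its law for $\vartheta=\pi$. The joint characteristic function of $k\le n$ samples from the second member is

$$\hat\phi(s_1+\dots+s_k)\prod_{l=1}^k\hat\phi_\vartheta(s_l).$$

Expand the product. A term carrying $e^{ia\vartheta}$ is supported where $s_1+\dots+s_k$ lies within $n\zeta$ of $-a\omega$, modulo $2\pi$. For $1\le|a|\le n$, the leading factor vanishes there. The expression therefore does not depend on $\vartheta$. So Eq. (6) holds, and Lemma 11 applies. □

### Proposition 10

**Proof:** Let $p_{k,\nu}$ be the environment in which $X$ is uniform on $\{0,1\}$ and $Y=-kX+N$ with $N\sim\nu$. The edge is switched off exactly when $k=0$. Write $\tilde\nu$ for the generating function of $\nu$, and $z_H=\prod_{l\in H}z_l$ for $H\subseteq\{1,\dots,n\}$. Given that $H$ is the set of samples with $X=1$, the $n$ values of $Y$ have generating function $z_H^{-k}\prod_l\tilde\nu(z_l)$.

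Define symmetric polynomials $c_k$ by

$$\prod_{H\subseteq\{1,\dots,n\}}(1-z_H\,\xi)=\sum_{k=0}^{2^n}c_k(z)\,\xi^k .$$

Then $\sum_kc_k(z)\,z_H^{-k}=0$ for every $H$.

Symmetric tensors are spanned by the $n$-th powers of non-negative vectors. So each $c_k$ is a finite real combination of products $\prod_l\tilde\nu(z_l)$, with finitely supported distributions $\nu$. For $c_0=1$ we use the single term in which $\nu$ is the point mass at zero. We obtain a finite relation

$$\sum_{k,\nu}a_{k,\nu}\;p_{k,\nu}^{\otimes n}=0,$$

in which exactly one term has $k=0$, and its coefficient is $1$.

Move the negative terms to the other side. Add to both sides the $n$-th power of the environment with $k=1$ and $N$ uniform on $\{0,1\}$. This environment is an ANM only on $X\to Y$, because $X$ is deterministic given $Y=-1$ but not given $Y=0$. The two sides have equal total mass, and normalizing them gives $\Pi$ and $\Pi'$. All variables have finite support, so A1 and A2 hold. □
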